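# Data Source Selection without Submodularity: Tight Guarantees for Greedy Averaging under Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FDSS algorithm for federated learning adds data sources one at a time, scoring each by the averaged model it would produce, until a budget of $c$ sources is spent. Its guarantee rests on submodularity, which fails on heterogeneous data. We ask what the greedy rule guarantees then, and how much of the budget it should spend. We assume fixed local models of bounded diameter, a smooth convex loss and no lazy evaluation, and compare with the best set of exactly $c$ sources. For equal sample sizes, the dimension-free worst-case excess loss after $k\le c$ steps is $\Theta(\log(2k)/k+k^2/c^2)$. Stopping after about $c^{2/3}\log^{1/3}c$ steps therefore gives excess loss $O((\log c/c)^{2/3})$, and no stopping rule has a better rate. The best greedy prefix attains the same rate when sample sizes differ by a bounded factor. Spending the whole budget gives asymptotic approximation ratio exactly $1-1/e$, if sample sizes are equal and no local model is worse than the initial one.

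**Keywords:** Federated learning · Data source selection · Greedy algorithms · Early stopping

## 1 Introduction

A federated learning server can often afford only some of the available data sources. Zhang et al. [15] proposed FDSS, which repeatedly recruits the source whose local model most improves the FedAvg aggregate [7] on a validation set. They argue that their objective is monotone and submodular when the sources are Gaussian with a common mean, equal sample sizes and variances within a factor $3/2$. The ratio $1-1/e$ then follows from [10], and monotonicity justifies spending the whole budget. Selection matters most, however, when the sources disagree, and then both properties fail.

Earlier analyses of greedy averaging are of two kinds. The first restricts the instance until the objective is submodular [5, 15]. The second views the greedy rule as a Frank–Wolfe method [3], which with equal weights has error $O(\log k/k)$ after $k$ steps [4, 12, 14]. These bounds allow an element to be chosen repeatedly, whereas a data source can be recruited only once. Shao et al. [13] forbid repetition for a quadratic kernel objective, but assume that a candidate at least as good as the average always remains. Exhaustion is a real obstacle. Caruana et al. [1] observed that ensemble selection without replacement peaks and then declines, and greedy vector balancing can waste the vectors it needs later [2, 6]. We know of no earlier bound on how good the peak is or when it is reached.

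In this paper we determine the worst-case loss along the whole greedy path. Our results concern smooth convex losses, local models of bounded diameter, exact greedy steps, and comparison sets of exactly $c$ sources.

- With equal sample sizes and no local model worse than the initial one, the ratio $1-1/e$ survives without submodularity, up to an additive $O(\log c/c)$. The constant is optimal (Theorems 1 and 5).
- With equal sample sizes, the excess loss after $k\le c$ steps is $O(\log(2k)/k+k^2/c^2)$. For large $c$ this is tight at every $k$, already for the squared loss in dimension at most $c+3$ (Theorems 2 and 4).
- The best prefix has worst-case excess loss $\Theta((\log c/c)^{2/3})$. This holds for FedAvg weights with any bounded ratio of sample sizes, and $\lceil c^{2/3}\ln^{1/3}c\rceil$ steps suffice (Theorems 3 and 4).

## 2 Problem Statement

### 2.1 Greedy Selection of Averaged Models

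Source $i\in\{1,\dots,N\}$ has a local model $\omega_i\in\mathbb R^d$ and a sample size $n_i$, scaled so that $1\le n_i\le r$. Equal sample sizes means $r=1$. For a nonempty set $F$ put

$$n(F)=\sum_{i\in F}n_i,\qquad \omega_F=\frac1{n(F)}\sum_{i\in F}n_i\omega_i,\qquad g(F)=L(\omega_0)-L(\omega_F),$$

where $\omega_0$ is the initial model and $L$ is the validation or population loss. The theory in [15] concerns the generalization gap, while its algorithm scores the averaged model. We follow the algorithm, with a loss in place of accuracy.

Throughout, $L:\mathbb R^d\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, and $\|\omega_i-\omega_j\|\le D$ for all sources. Squared and logistic losses of linear models qualify. We write $\Lambda=\beta D^2$ and $H_k=\sum_{j\le k}1/j$.

**Definition 1.** The *greedy path* starts at $F_0=\emptyset$. The set $F_{k+1}$ adds to $F_k$ a source $i\notin F_k$ minimizing $L(\omega_{F_k\cup\{i\}})$, with ties broken arbitrarily. Given any set $F^*$ of exactly $c\ge2$ sources, the *excess loss* at step $k$ is $\varepsilon_k=L(\omega_{F_k})-L(\omega_{F^*})$. We also set

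$$\eta_c=(\ln c/c)^{2/3},\qquad K_c=\lceil c^{2/3}(\ln c)^{1/3}\rceil .$$

**Failure of Submodularity and of Lazy Evaluation.** Let $L(\omega)=\|\omega\|^2$ and $L(\omega_0)=5$. Take $c$ equally sized sources at each of $(1,0)$, $(0,2)$ and $(0,-2)$, with $c$ even. Adding $(0,2)$ gains $-1/4$ after one copy of $(1,0)$, but $1/9$ after two. So $g$ is neither monotone nor submodular.

FDSS also uses lazy evaluation [8]. Here that stores $-1/4$ for the sources $(0,\pm2)$ in the second step and never revisits them, because further copies of $(1,0)$ gain $0$. All its prefixes have loss $1$, while some $c$ sources have loss $0$. We therefore use exact greedy steps.

### 2.2 Analysis through Tangent Planes

In the proofs of upper bounds we rescale so that $\beta=D=1$. We then have [11, Theorem 2.1.5]

$$\tfrac12\|\nabla L(x)-\nabla L(x')\|^2\le L(x)-L(x')-\langle\nabla L(x'),x-x'\rangle\le\tfrac12\|x-x'\|^2. \tag{1}$$

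Let $\omega^*=\omega_{F^*}$, $\mu_k=\omega_{F_k}$ and $W_k=n(F_k)$, with the conventions $\mu_0=\omega^*$ and $\varepsilon_0=0$. Let $v_k$ be the $k$-th selected model. Define

$$y_k(x)=\langle\nabla L(\mu_k),x-\omega^*\rangle,\qquad b_k=y_k(\mu_k)-\varepsilon_k,\qquad \xi_k=\|\nabla L(\mu_k)-\nabla L(\omega^*)\|.$$

The tangent plane of $L$ at $\mu_k$ is $x\mapsto L(\omega^*)+y_k(x)-b_k$. By (1) and Cauchy–Schwarz, for every source $i$,

$$\xi_k^2/2\le b_k\le1/2,\qquad |y_k(\omega_i)-y_j(\omega_i)|\le\xi_j+\xi_k. \tag{2}$$

For $k<c$ let $R_k=F^*\setminus F_k$ and $\gamma_k=y_k(\omega_{R_k})$. The number $\gamma_k$ measures the harm done by exhaustion: it would be zero if all of $F^*$ were still available. The sum of $n_iy_k(\omega_i)$ is $0$ over $F^*$ and $W_k(\varepsilon_k+b_k)$ over $F_k$. Hence

$$n(R_k)\,\gamma_k=\sum_{i\in F_k\setminus F^*}n_i\,y_k(\omega_i)-W_k(\varepsilon_k+b_k). \tag{3}$$

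For equal sample sizes put $E_k=k\varepsilon_k$. Adding a model $x$ moves $\mu_k$ by $(x-\mu_k)/(k+1)$. Convexity, (1) and the greedy choice give, for all $k\ge0$ and $i\notin F_k$,

$$y_k(v_{k+1})-b_k\ \le\ E_{k+1}-E_k\ \le\ y_k(\omega_i)-b_k+\frac1{2(k+1)}. \tag{4}$$

Our first result reaches the recursion of [10] by another route. Gradient arguments for this ratio with concave objectives also appear in [9].

**Theorem 1.** *If the sample sizes are equal and $g(\{i\})\ge0$ for every source $i$, then*

$$g(F_c)\ge\Big(1-\frac1e\Big)g(F^*)-\frac{\Lambda H_c}{2c}.$$

*Proof.* Let $g^*=g(F^*)$, which is nonnegative by convexity, and let $G_k=kg^*-E_k$. Thus $G_k=k\,g(F_k)$ for $k\ge1$. Give source $i$ the value $\ell_k(i)=g^*-y_k(\omega_i)+b_k$. Tangent planes lie below $L$, so $\ell_k(i)\ge g(\{i\})\ge0$.

These values sum to $G_k$ over $F_k$ and to at least $cg^*$ over $F^*$. For $k<c$, some $i\in R_k$ therefore has $\ell_k(i)\ge g^*-G_k/c$. By (4),

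$$cg^*-G_{k+1}\le\Big(1-\frac1c\Big)(cg^*-G_k)+\frac1{2(k+1)}.$$

Iterating from $G_0=0$ gives $cg^*-G_c\le cg^*/e+H_c/2$. ∎

## 3 Data Source Selection with Early Stopping

We propose to run $K_c$ greedy steps and return the prefix of smallest loss. The analysis must bound $\gamma_k$. By (3), it is large only if sources selected earlier now look bad, which requires the gradient to have moved. By (2) and (4), a displacement $\xi_k$ of the gradient earns a gain of at least $\xi_k^2/2$. Balancing the two effects makes the cost of exhaustion quadratic in $k/c$.

### 3.1 Equal Sample Sizes

**Theorem 2.** *If the sample sizes are equal, then for every $1\le K\le c$,*

$$\varepsilon_K\le\Lambda\Big(\frac{H_K}{K}+\frac{24K^2}{c^2}\Big).$$

*In particular $\varepsilon_{K_c}=O(\Lambda\eta_c)$.*

*Proof.* Suppose first that $K\le c/4$. Averaging (4) over $i\in R_k$ gives

$$E_{k+1}-E_k\le\gamma_k-\frac{\xi_k^2}2+\frac1{2(k+1)},\qquad y_k(v_{k+1})\le\gamma_k+\frac1{2(k+1)}. \tag{5}$$

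Write $x^+=\max(x,0)$ and put

$$\Gamma=\sum_{k<K}\gamma_k^+,\qquad X=\sum_{k<K}\xi_k,\qquad Q=\max_{0\le k\le K}(-E_k)\ge0.$$

For $j<k<K$, (2) and (5) give $y_k(v_{j+1})\le\gamma_j^++\frac1{2(j+1)}+\xi_j+\xi_k$. Substituting into (3),

$$(c-K)\gamma_k^+\le\Gamma+H_K/2+X+K\xi_k+Q.$$

Summing over $k<K$ yields $(c-2K)\Gamma\le K(H_K/2+2X+Q)$. Since $K\le c/4$,

$$\Gamma\le H_K/4+Q/2+4KX/c. \tag{6}$$

Now sum the first inequality of (5) in two ways: from $0$, and from an index attaining $Q$. This gives

$$E_K\le\Gamma+\frac{H_K}2-\frac12\sum_{k<K}\xi_k^2\qquad\text{and}\qquad E_K\le\Gamma+\frac{H_K}2-Q.$$

Averaging these and applying (6), we obtain

$$E_K\le\frac34H_K+\sum_{k<K}\Big(\frac{4K}c\xi_k-\frac{\xi_k^2}4\Big)\le\frac34H_K+\frac{16K^3}{c^2}.$$

Next suppose that $K>c/4$. For $j<K$ and $i\notin F_j$, (4) and $\xi_j\le1$ imply

$$y_0(v_{j+1})\le y_0(\omega_i)+1+\frac1{2(j+1)}.$$

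Choose $i$ among the $j+1$ members of $F^*$ with the smallest $y_0(\omega_i)$; one of them is unselected. The $K$ smallest values of $y_0$ on $F^*$ have nonpositive sum, so $y_0(\mu_K)\le1+H_K/(2K)$. By (1), $\varepsilon_K\le 3/2+H_K/(2K)$. This suffices because $3/2<24K^2/c^2$. ∎

### 3.2 Unequal Sample Sizes

With unequal sizes, the step length depends on the source chosen. If the selected sources are large and those of $F^*$ are small, the usual Frank–Wolfe recursion contracts by only about $1-1/(rk)$ per step, which suggests the rate $k^{-1/r}$. We avoid this loss by comparing each step with the algorithm's own later choices. The next lemma turns those comparisons into a rate. In this subsection $C$ denotes constants depending only on $r$.

**Lemma 1.** *Let $f_1\ge\dots\ge f_T$ and $t_1,\dots,t_T\in[1,r]$. Put*

$$\bar\sigma(k,l)=\frac{f_k-f_l}{1/k-1/l},\qquad \sigma_k=\bar\sigma(k,k+1).$$

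*Suppose that $\sigma_1\le A$ and $\bar\sigma(k,l)\le(t_k/t_l)\sigma_k+A$ for all $k<l\le T$. Then $f_k-f_l\le CA\ln(2k)/k$ for all $k<l\le T$.*

*Proof.* The case $k=1$ is immediate. Otherwise choose $p\ge0$ with $2^{p+1}\le k<2^{p+2}$, and define

$$s_i=\min_{2^i\le j<2^{p+1}}\sigma_j\quad(0\le i\le p),\qquad \theta_i=\max_{2^i\le j\le2^{p+1}}t_j\quad(0\le i\le p+1).$$

For $i<p$ let $\rho_i=\theta_i/\theta_{i+2}\ge1$. We claim that $s_{i+1}\le\rho_i^3s_i+3A$.

Let $j$ attain $s_i$. If $j\ge2^{i+1}$, then $s_{i+1}=s_i$. Otherwise let $j'\ge2^{i+2}$ attain $\theta_{i+2}$. The number $\bar\sigma(j,j')$ is a weighted mean of $\sigma_j,\dots,\sigma_{j'-1}$. The indices from $2^{i+1}$ onward carry weight

$$\frac{2^{-i-1}-1/j'}{1/j-1/j'}\ge\frac13.$$

Since $s_{i+1}\ge s_i$, we get $\frac23s_i+\frac13s_{i+1}\le\bar\sigma(j,j')\le\rho_is_i+A$. The claim follows from $3\rho_i-2\le\rho_i^3$.

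The product of the $\rho_i$ telescopes to at most $r^2$, and $s_0\le A$. Hence $s_p\le r^6A(1+3p)$. An index $j$ attaining $s_p$ lies in $(k/4,k)$, so

$$f_k-f_l\le f_j-f_l\le\bar\sigma(j,l)/j\le4(rs_p+A)/k.\qquad∎$$

**Theorem 3.** *If all sample sizes lie in $[1,r]$, then $\min_{1\le k\le K_c}\varepsilon_k\le C\Lambda\eta_c$, where $C$ depends only on $r$.*

*Proof.* Write $K=K_c$ and $\eta=\eta_c$, so that $\ln K/K\le\eta$ and $K/c\le2\sqrt\eta$. Some $i\in F^*$ has $y_0(\omega_i)\le0$, so $\varepsilon_1\le1/2$ by (1). We may therefore assume that $c$ is large enough for $4\le K\le c/2$. We may also assume that $\varepsilon_k\ge0$ for all $k\le K$.

Put $z_k=\varepsilon_k+b_k\ge0$. For $k\ge1$ define

$$q_k(x)=\langle\nabla L(\mu_k),x-\mu_k\rangle=y_k(x)-z_k,\qquad h_k=\max_{i\notin F_k}\big(-q_k(\omega_i)\big)^+.$$

Let $T$ be the first $k\ge1$ with $h_k=0$ or $k=K$. Set $f_k=\varepsilon_k+r^2/k$ and $\delta_k=f_k-f_{k+1}$.

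*Step 1: one greedy step.* Adding source $i$ is a step of length $n_i/(W_k+n_i)\le r/(k+1)$ toward $\omega_i$. By (1) and the greedy choice,

$$-n_iq_k(\omega_i)\le(W_k+n_i)\,\delta_k\qquad(i\notin F_k).$$

For $k<T$ the left side is positive for some $i$, so $\delta_k>0$. Therefore

$$-n_iq_k(\omega_i)\le(W_k+r)\delta_k\quad(i\notin F_k),\qquad h_k\le r(k+1)\delta_k. \tag{7}$$

For $k\le T$ it follows that $\varepsilon_k\le f_1=\varepsilon_1+r^2$, and so $z_k\le C$. The model $v_1$ has the least loss among the local models, so (1) also gives $h_k\le\varepsilon_k-\varepsilon_1+1/2\le C$.

If the source chosen at step $k+1$ has size $n$, convexity gives $\varepsilon_{k+1}-\varepsilon_k\ge\frac n{W_k+n}q_k(v_{k+1})$. Combining this with $h_k\le C$ and with $\delta_k>0$, respectively, we find

$$\delta_k\le C/k,\qquad q_k(v_{k+1})\le C/k\qquad(1\le k<T). \tag{8}$$

*Step 2: comparison with later choices.* Let $k<l\le T$. Every source in $F_l\setminus F_k$ was available at step $k+1$. By convexity and (7),

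$$W_l(\varepsilon_k-\varepsilon_l)\le-W_lq_k(\mu_l)=-\sum_{i\in F_l\setminus F_k}n_iq_k(\omega_i)\le(l-k)(W_k+r)\delta_k.$$

Put $t_k=W_k/k\in[1,r]$. In the notation of Lemma 1, $\sigma_k=k(k+1)\delta_k$, and (8) gives $\sigma_1\le C$ and

$$\bar\sigma(k,l)\le\frac{k(kt_k+r)}{t_l}\delta_k+r^2\le\frac{t_k}{t_l}\sigma_k+C.$$

Lemma 1 and (7) now show that $\sum_{a\le k<\min(2a,T)}h_k\le C\ln K$ for every integer $a\ge1$. We draw two consequences:

$$\frac1K\sum_{k=1}^T\sqrt{h_k}\le C\sqrt\eta,\qquad\text{and}\qquad h_{k_*}\le C\eta\ \text{ for some }1\le k_*\le T. \tag{9}$$

The first follows from Cauchy–Schwarz on dyadic blocks and $h_T\le C$. For the second, take $k_*=T$ if $T<K$. Otherwise average over $\lceil K/2\rceil\le k<K$.

*Step 3: exhaustion.* Convexity gives $y_0(v_1)\le\varepsilon_1\le1/2$, and (8) gives $y_j(v_{j+1})\le z_j+C/j$ for $1\le j<T$. We also have $z_j\le C\sqrt{z_j}$ and $\xi_j\le\sqrt{2z_j}$. By (2),

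$$y_k(v_{j+1})\le C\Big(\frac1{j+1}+\sqrt{z_j}+\sqrt{z_k}\Big)\qquad(0\le j<k\le T).$$

Let $\zeta=K^{-1}\sum_{j=1}^T\sqrt{z_j}$. Since $n(R_k)\ge c/2$, identity (3) yields

$$\gamma_k\le\frac Cc\big(\ln K+K\zeta+K\sqrt{z_k}\big)\le C\big(\eta+\zeta\sqrt\eta+\sqrt{\eta z_k}\big).$$

On the other hand, $z_k-\gamma_k=-q_k(\omega_{R_k})\le h_k$. Solving the resulting quadratic inequality gives

$$\sqrt{z_k}\le\sqrt{h_k}+C\sqrt\eta+C(\zeta\sqrt\eta)^{1/2}\qquad(1\le k\le T). \tag{10}$$

Summing (10) and using (9), we get $\zeta\le C\sqrt\eta+C(\zeta\sqrt\eta)^{1/2}$, hence $\zeta\le C\sqrt\eta$. Applying (10) at $k_*$ gives $\varepsilon_{k_*}\le z_{k_*}\le C\eta$. ∎

**Smaller Comparison Sets and Time Complexity.** The greedy path does not depend on $c$, and $K_c$ is nondecreasing in $c$. So the returned prefix has loss at most $L(\omega_F)+C\Lambda\eta_{|F|}$ simultaneously for all $F$ with $2\le|F|\le c$. It is also no worse than any single source. It needs $O(NK_c)$ loss evaluations, against $O(Nc)$ for the full budget.

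## 4 Worst-Case Evaluation

We now give instances matching the bounds above. All have equal sample sizes, and the conclusions hold for every way of breaking ties.

### 4.1 The Excess Loss

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that the following hold for all sufficiently large $c$, with $L(\omega)=\|\omega\|^2$, $\Lambda\le210$ and $d\le c+3$.*

*(a) For each $1\le k\le c$, some federation and some $F^*$ have $\varepsilon_k\ge\alpha(H_k/k+k^2/c^2)$.*

*(b) Some federation and some $F^*$ have $\varepsilon_k\ge\alpha\eta_c$ for all $1\le k\le N$.*

*Proof.* As in [2, 6], we lead the greedy rule to waste useful vectors on cancellation. Fix an integer $1\le K\le c/2$, and let $M=2K$ and $\tau=K/c$.

Define signs $s_j$ and sums $S_j=\sum_{i\le j}(s_i-\tau)$ by taking $s_j=-1$ if $S_{j-1}\ge1+\tau$, and $s_j=1$ otherwise. By induction $0\le S_j<2$. Since $\sum_{j\le M}s_j>0$, at least $K$ of the first $M$ signs are positive.

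Let $u_1,\dots,u_M$ be the standard basis of $\mathbb R^M$, and let $u_0=0$. In $\mathbb R^3\times\mathbb R^M$ take

- $M$ *chain* sources $\omega_j=\big(1+1/j,\ s_j-\tau,\ 0;\ 3(u_j-u_{j-1})\big)$ for $1\le j\le M$;
- $2c$ *bulk* sources $(1,\ -\tau,\ \pm5;\ 0)$, with $c$ of each sign.

All squared norms are at most $26.25$ and $\beta=2$, so $\Lambda\le210$.

*The greedy path.* We claim that the chain is selected first and in order. If its first $k<M$ members have been selected, their sum is $(k+H_k,\ S_k,\ 0;\ 3u_k)$. The next step minimizes the squared norm of the new sum. Put $P=(k+1+H_k)^2$.

Adding chain source $k+1$ gives

$$(k+1+H_{k+1})^2+S_{k+1}^2+9<P+4+4+9,$$

where we used $H_k\le k$. A later chain source gives at least $P+18$, and a bulk source gives at least $P+25$. This proves the claim.

After step $M$ only bulk sources remain. With $k'=\min(k,M)$, every $k\ge1$ therefore satisfies

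$$L(\mu_k)\ge\Big(1+\frac{H_{k'}}k\Big)^2+\frac{\big((k-k')\tau-S_{k'}\big)^2+9}{k^2}\ge1+\frac{2H_{k'}}k+\frac{\tau^2}2\Big(1-\frac{k'}k\Big)^2.$$

The last step uses $(x-S)^2\ge x^2/2-S^2$.

*The comparison set.* Let $F^*$ contain $K$ chain sources of positive sign and $c-K$ bulk sources, with signs as balanced as possible. The first coordinate of their sum is at most $c+H_K$, the second is $K-c\tau=0$, and the third is $0$ or $\pm5$. The last block has at most $2K$ nonzero entries, each equal to $\pm3$. Hence

$$L(\omega^*)\le(1+H_K/c)^2+(25+18K)/c^2\le1+25H_K/c.$$

Subtracting,

$$\varepsilon_k\ge\frac{2H_{k'}}k+\frac{K^2}{2c^2}\Big(1-\frac{k'}k\Big)^2-\frac{25H_K}c. \tag{11}$$

*Part (a).* For $k\le3$ take $K=1$. Then $\varepsilon_k\ge1/3$ for large $c$.

For $k\ge4$ take $K=\lfloor k/4\rfloor\ge k/7$. Then $k'=M\le k/2$ and $H_M\ge H_k/4$, so the first two terms of (11) are at least $H_k/(2k)$ and $k^2/(392c^2)$. If $k\le c/25$, the subtracted term is at most half of the first. If $k>c/25$ and $c$ is large, it is at most half of the second.

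*Part (b).* Take $K=K_c$. For $k\le2M$, the first term of (11) is at least $H_M/M=\Omega(\eta_c)$. For $k>2M$, the second is at least $K^2/(8c^2)\ge\eta_c/8$. The subtracted term is $O(\ln c/c)=o(\eta_c)$. ∎

By (b), no stopping rule improves the rate of Theorem 3. By (a), a stopping time fixed in advance attains this rate only if it is $\Theta(K_c)$.

These instances fit the Gaussian model of [15] once the means may differ. Let source $i$ report the mean of $n$ independent samples from $\mathcal N(\omega_i,\sigma^2I_d)$. The expected loss of $F$ is then $\|\omega_F\|^2+d\sigma^2/(n|F|)$. The added term changes no greedy choice, and it can only increase $\varepsilon_k$ for $k\le c$.

### 4.2 The Approximation Ratio

**Theorem 5.** *For every $\epsilon>0$ there are a smooth convex loss and a value of $\Lambda$ with the following property. For infinitely many $c$, some federation with $g(\{i\})\ge0$ for all $i$ has $g(F_c)\le1-1/e+\epsilon$, while some set of $c$ sources has $g(F^*)\ge1-\epsilon$.*

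*Proof.* We adapt the classical tight example for greedy coverage. Fix an integer $p\ge2$, and let $\rho=1-1/p$ and $a_j=\rho^{j-1}/p$ for $1\le j\le p$. Then $\rho^p+\sum_{i\ge j}a_i=pa_j$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min(1,p^2t^+)$, and put $\phi(s,t)=t-\psi(t-s)$. The function $\phi$ is smooth, concave and nondecreasing in both arguments. It satisfies $\min(s,t)\le\phi(s,t)\le s+1/(2p^2)$.

For $x=(x_0,x_1,\dots,x_p,x_*)$ let

$$U(x)=3x_0+\rho^px_*+\sum_{j=1}^pa_j\,\phi\big(px_0,\ x_*+(p+1)x_j\big).$$

Take $L=-U$ and $\omega_0=0$, so that $g(F)=U(\omega_F)$. Let $c$ be a multiple of $p$. The local models are the coordinate vectors, with $c/p$ sources of type $0$ and $c$ of each other type. Then $\Lambda$ depends only on $p$, and every $g(\{i\})\ge0$. All sources of type $0$ together with $c-c/p$ of type $*$ give $g(F^*)\ge\rho$.

We have $\partial_0U\ge3$, and all other partial derivatives are at most $2$. So the sources of type $0$ are selected first. Consider a later set $F_k$ with $k<c$ and type counts $N_j$ and $N_*$, and put

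$$Y_j=N_*+(p+1)N_j-c.$$

Each candidate average is obtained from the vector of counts divided by $k+1$ by adding $1/(k+1)$ to one coordinate. At that base point, the argument of $\psi$ in the $j$-th term is $Y_j/(k+1)$.

Call $j$ *saturated* if $Y_j\ge c/p^2$. Adding type $*$ does not change the term of a saturated index. If $j$ is the first unsaturated index, type $*$ therefore gains at most $pa_j/(k+1)$ over the base point. If moreover $Y_j\le-(p+1)$, type $j$ gains $(p+1)a_j/(k+1)$, which is larger. So type $*$ is selected in only two situations.

- Some $Y_j$ lies in $(-(p+1),\,c/p^2)$. No $Y_j$ ever decreases, and each selection of type $*$ increases all of them. This accounts for at most $c/p+p(p+1)$ selections.
- Every $j$ is saturated. Then $\sum_jY_j\ge0$ forces $k\ge pc/(p+1)$. This accounts for at most $c/(p+1)$ selections.

For large $c$, the final average thus has $x_*\le3/p$ and $x_0=1/p$. Consequently $g(F_c)\le1-\rho^p+7/p$. Taking $p$ large completes the proof. ∎

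## 5 Conclusion

For smooth convex losses, exact greedy data source selection has guarantees that need no submodularity. Against sets of $c$ sources, its best prefix has worst-case excess loss $\Theta((\log c/c)^{2/3})$ for any bounded ratio of sample sizes, and about $c^{2/3}\log^{1/3}c$ steps achieve this. Under the assumptions of Theorem 1, the full budget gives asymptotic ratio exactly $1-1/e$. Our analysis does not cover nonconvex losses, classification accuracy, or retraining between selections. The optimal dependence on $r$ and the rate in fixed dimension remain open.
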